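\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ana}[4]{#1{\triangleright}#2\,{::}\,#3{\triangleright}#4}
\newcommand{\ap}[4]{#1{:}#2\,{::}\,#3{:}#4}
\newcommand{\ELana}{\mathcal{EL}_{\bot}^{\textit{ana}}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Imf}{\mathfrak{I}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Xmc}{\mathcal{X}}

\title{A Short Proof of Rule Extrapolation\\ in the Description Logic $\ELana$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analogies between concepts can suggest rules that are missing from an ontology. Schockaert, Ib\'a\~nez-Garc\'ia and Guti\'errez-Basulto gave such inferences a semantics in the logic $\ELana$. Their main result, rule extrapolation, derives a fourth inclusion between natural concepts from three inclusions and three analogy assertions, provided that the first inclusion has a non-empty left-hand side. We prove this result, under the same assumptions, in a few lines from the definitions. The proof shows that two domain translations agree on the features of one concept, after which extrapolation is a single chain of set inclusions. We also give short proofs that analogy assertions are symmetric and transitive, and that they lift to non-empty conjunctions. Lifting to existential restrictions is proved under a proviso that is implicit in the original work and cannot be omitted.
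\end{abstract}

\section{Introduction}
Ontologies are rarely complete, and several methods have been developed for guessing the rules they lack; see \cite{overview} for an overview of one such line of work. To combine these guesses with deduction, one needs a semantics under which they are sound. Ib\'a\~nez-Garc\'ia et al.~\cite{interp} obtained one for interpolation by attaching sets of features to individuals. Schockaert et al.~\cite{source} then divided the features into domains and linked analogous domains by bijections, in the spirit of structure mapping \cite{gentner}. The resulting logic $\ELana$ supports the following kind of inference.

\begin{example}[Rule extrapolation]\label{exIntro}
Consider an ontology containing:
\begin{align*}
\textit{Bus} &\sqsubseteq \textit{RoadVehicle} &
\textit{Ferry} &\sqsubseteq \textit{Vessel} &
\textit{Lorry} &\sqsubseteq \textit{RoadVehicle}
\end{align*}
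If vessels are the counterpart of road vehicles, and a bus is to a ferry as a lorry is to a freighter, we expect $\textit{Freighter}\sqsubseteq\textit{Vessel}$.
\end{example}

Inferences of this shape are usually studied through analogical proportions \cite{miclet,prade}, which have also been defined between formal concepts \cite{barbot}. Their soundness cannot be taken for granted. For Boolean classification it holds only for affine functions \cite{couceiro}, and for concept inclusions it fails when analogies are read as proportions between feature sets \cite{source}. That it holds in $\ELana$ is the culminating result of \cite{source}.\footnote{This is Proposition 11 of \cite{source}, which we take as its main theorem. Numbers refer to the arXiv version. The complexity of reasoning is left as future work there, and we do not address it.}

The only proof we know of is the original one. It first reduces to the situation where all eight concepts are non-empty, and then traces a feature through three cases, one of which splits again. The aim of this paper is to give a simpler proof. Instead of tracing features, we compare the translation that acts on the left-hand sides of the rules with the one that acts on the right-hand sides. They agree wherever it matters, and the conclusion is then immediate. No reduction is needed, and no result of \cite{source} is assumed. The whole argument consists of Section~\ref{secMaps} and the proof of Proposition~\ref{propExtra}. The remaining results show that the same viewpoint also handles the other properties of analogy assertions.

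\section{Background}\label{secBack}
We recall the parts of $\ELana$ that we need. All definitions in this section are from \cite{source}.

\smallskip
\noindent\textbf{Syntax.} Concepts $C,D$ and \emph{natural concepts} $N,N'$ are given by
\begin{align*}
C,D &:= \top \mid \bot \mid A \mid C \sqcap D \mid \exists r. C \mid N\\
N,N' &:= A' \mid N \sqcap N' \mid N \bowtie N' \mid \exists r'. N
\end{align*}
Here $A$ is a concept name, $A'$ a natural concept name, $r$ a role name and $r'$ an intra-domain role name. A TBox consists of inclusions $C\sqsubseteq D$ and \emph{analogy assertions} $\ana{C_1}{C_2}{C_3}{C_4}$ between natural concepts.

\smallskip
\noindent\textbf{Semantics.} Let $\Fmc$ be a non-empty finite set of features, partitioned into \emph{domains} $\Fmc_1,\dots,\Fmc_k$. We identify domains with their indices in $K=\{1,\dots,k\}$. Let $\Xmc\subseteq 2^{\Fmc}$ with $\Fmc\in\Xmc$. A set of features is \emph{consistent} if it includes no member of $\Xmc$.

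\begin{definition}\label{defInt}
A \emph{domain constrained interpretation} $\Imf$ adds to these data a classical interpretation $\Imc$, a map $\pi:\Delta^{\Imc}\to 2^{\Fmc}$, an equivalence relation $\sim$ on $K$, and bijections $\sigma_{(i,j)}:\Fmc_i\to\Fmc_j$ for $i\sim j$, such that:
\begin{enumerate}
\item every $\pi(d)$ is consistent;
\item every consistent set equals $\pi(d)$ for some $d$;
\item $\sigma_{(i,j)}^{-1}=\sigma_{(j,i)}$ and $\sigma_{(j,l)}\circ\sigma_{(i,j)}=\sigma_{(i,l)}$ whenever $i\sim j\sim l$;
\item $\sigma_{(i,j)}$ sends consistent subsets of $\Fmc_i$ to consistent sets;
\item $\{f,g\}\in\Xmc$ whenever $f\in\Fmc_i$, $g\in\Fmc_j$, $i\sim j$ and $i\neq j$.
\end{enumerate}
\end{definition}

\noindent We call $i$ and $j$ \emph{analogous} if $i\sim j$, and \emph{class} always means $\sim$-class. By Condition~3, $\sigma_{(i,i)}$ is the identity. The features and the domains of a concept are
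\[
\varphi(C)=\bigcap\{\pi(d)\mid d\in C^{\Imc}\},
\qquad
\delta(C)=\{i\in K\mid \varphi(C)\cap\Fmc_i\neq\emptyset\}.
\]
We call $C$ \emph{empty} if $C^{\Imc}=\emptyset$. As $\Fmc\in\Xmc$, this happens exactly when $\varphi(C)=\Fmc$.

Write ${\uparrow}F=\{d\in\Delta^{\Imc}\mid F\subseteq\pi(d)\}$. The concept $N\bowtie N'$ denotes ${\uparrow}(\varphi(N)\cap\varphi(N'))$, and the other constructors and $\sqsubseteq$ have their usual meaning. Natural concepts are required to satisfy $N^{\Imc}={\uparrow}\varphi(N)$. Like \cite{source}, we assume this for all natural concepts under discussion. The requirement on intra-domain roles is needed only in Section~\ref{secLift}, where we recall it.

Let $U$ be a set of pairs $(s,t)$ with $s\sim t$, having distinct sources $s$ and distinct targets $t$. The \emph{domain translation} $\sigma_U$ acts as $\sigma_{(s,t)}$ on $\Fmc_s$ for each $(s,t)\in U$, and fixes all other features. The set $\mu(C,D)$ consists of those $\sigma_U$ for which
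\begin{gather*}
\sigma_U(\varphi(C))=\varphi(D),\qquad \textit{src}(U)\subseteq\delta(C),\\
\textit{tgt}(U)\cap(\delta(C)\setminus\textit{src}(U))=\emptyset,
\end{gather*}
where $\textit{src}(U)$ and $\textit{tgt}(U)$ are the sets of sources and targets. Finally, $\Imf$ satisfies $\ana{C_1}{C_2}{C_3}{C_4}$ if $\mu(C_1,C_2)\cap\mu(C_3,C_4)$ has an element, which we call a \emph{witness}.

\section{Domain Translations as Maps on Domains}\label{secMaps}
From now on, $\Imf$ is a fixed domain constrained interpretation. By a \emph{translation} we mean a map $u:K\to K$ with $u(i)\sim i$ for all $i$. It acts on features by $u(f)=\sigma_{(i,u(i))}(f)$ for $f\in\Fmc_i$. Domains are non-empty, so this action determines $u$. In these terms, $\mu(C,D)$ is the set of translations $u$ such that:
\begin{enumerate}
\item[(a)] $u(\varphi(C))=\varphi(D)$, and hence $u(\delta(C))=\delta(D)$;
\item[(b)] $u$ fixes every domain outside $\delta(C)$;
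\item[(c)] $u$ is injective on $\delta(C)$.
\end{enumerate}
This is only a change of notation. Given $U$, put $u(s)=t$ for $(s,t)\in U$ and $u(i)=i$ elsewhere. Given $u$, put $U=\{(i,u(i))\mid u(i)\neq i\}$.

We use two direct consequences of the definitions, which also appear as \cite[Lemma~1]{interp} and \cite[Lemma~3]{source}.
\begin{description}
\item[(F1)] For natural $D$, the inclusion $C\sqsubseteq D$ holds iff $\varphi(D)\subseteq\varphi(C)$, since both say that every instance of $C$ has all the features in $\varphi(D)$. In that case $\delta(D)\subseteq\delta(C)$.
\item[(F2)] If $C$ is non-empty, then $\delta(C)$ contains at most one domain of each class. Otherwise an instance of $C$ would violate Conditions 1 and~5.
\end{description}

\section{Properties of Analogy Assertions}
All concepts $C_n$, $D_n$, $E_n$ in this section are natural. The proofs are in Appendix~\ref{appProofs}.

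\subsection{Inference Patterns}
The first pattern \cite[Proposition~10]{source} expresses that applying one map to both sides of a set inclusion preserves it.

\begin{proposition}[Rule translation]\label{propTrans}
If $\Imf$ satisfies $\ana{C_1}{D_1}{C_2}{D_2}$ and $C_1\sqsubseteq C_2$, then it satisfies $D_1\sqsubseteq D_2$.
\end{proposition}

\noindent In the main result \cite[Proposition~11]{source}, the two sides of a rule are moved by different maps.

\begin{proposition}[Rule extrapolation]\label{propExtra}
Suppose that $C_1$ is non-empty and that $\Imf$ satisfies:
\begin{gather}
C_1\sqsubseteq D_1,\qquad C_2\sqsubseteq D_2,\qquad C_3\sqsubseteq D_3,\label{eqRules}\\
\ana{C_1}{C_2}{C_3}{C_4},\qquad \ana{D_1}{D_2}{D_3}{D_4},\label{eqTwo}\\
\ana{D_1}{D_3}{D_2}{D_4}.\label{eqThird}
\end{gather}
Then $\Imf$ satisfies $C_4\sqsubseteq D_4$.
\end{proposition}

\noindent The proof shows that the witnesses of the two assertions in \eqref{eqTwo} agree on $\delta(D_3)$. The third rule is therefore carried to the fourth by a single map after all.

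\begin{example}
The background knowledge of Example~\ref{exIntro} is expressed by
\begin{gather*}
\ana{\textit{Bus}\,}{\textit{Ferry}}{\textit{Lorry}\,}{\textit{Freighter}}\\
\ana{\textit{RoadVehicle}\,}{\textit{Vessel}}{\textit{RoadVehicle}\,}{\textit{Vessel}}
\end{gather*}
Here $D_1=D_3$ and $D_2=D_4$, so the identity witnesses \eqref{eqThird}. Hence $\textit{Freighter}\sqsubseteq\textit{Vessel}$ holds in every model that contains a bus.
\end{example}

\noindent Assertion \eqref{eqThird} cannot simply be deleted \cite{source}. Our proof uses only its consequence $\mu(D_1,D_3)\neq\emptyset$. When $C_3$ is also non-empty, the proof identifies exactly what is needed in its place.

\begin{proposition}\label{propExact}
Suppose that $C_1$ and $C_3$ are non-empty and that $\Imf$ satisfies \eqref{eqRules} and \eqref{eqTwo}. Then $\Imf$ satisfies $C_4\sqsubseteq D_4$ iff
\[
\delta(C_1)\cap\delta(D_3)\subseteq\delta(C_2)\cup\delta(D_1).
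\]
\end{proposition}

\subsection{Basic Properties}
Four sets form an \emph{analogical proportion} $\ap{S_1}{S_2}{S_3}{S_4}$ when $S_1\setminus S_2=S_3\setminus S_4$ and $S_2\setminus S_1=S_4\setminus S_3$ \cite{miclet,prade}. Analogy assertions were introduced as an alternative to proportions between sets of features. They turn out to be governed by proportions between sets of \emph{domains}. Write $C\approx D$ if $\mu(C,D)\neq\emptyset$.

\begin{proposition}\label{propChar}
The relation $\approx$ is an equivalence relation, and it never relates an empty concept to a non-empty one. Moreover, $\Imf$ satisfies $\ana{C_1}{C_2}{C_3}{C_4}$ iff
\[
C_1\approx C_2,\qquad C_3\approx C_4,\qquad
\ap{\delta(C_1)}{\delta(C_2)}{\delta(C_3)}{\delta(C_4)}.
\]
\end{proposition}

\noindent Symmetry and the three transitivity laws \cite[Propositions~5--7]{source} are thus inherited from proportions. The calculus for composing sets of pairs developed in \cite{source} is not needed.

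\begin{corollary}\label{corBasic}
The following entailments hold:
\begin{align*}
\ana{C_1}{C_2}{D_1}{D_2} &\models \ana{C_2}{C_1}{D_2}{D_1}\\
\{\ana{C_1}{C_2}{D_1}{D_2},\ \ana{D_1}{D_2}{E_1}{E_2}\} &\models \ana{C_1}{C_2}{E_1}{E_2}\\
\{\ana{C_1}{C_2}{D_1}{D_2},\ \ana{C_2}{C_3}{D_2}{D_3}\} &\models \ana{C_1}{C_3}{D_1}{D_3}\\
\{\ana{C_1}{D_1}{D_2}{C_2},\ \ana{C_1}{E_1}{E_2}{C_2}\} &\models \ana{D_1}{E_1}{E_2}{D_2}
\end{align*}
\end{corollary}

\subsection{Lifting Analogy Assertions}\label{secLift}
To apply the inference patterns to complex concepts, one first lifts analogies from their constituents \cite[Propositions~8 and~9]{source}. For these two results we use the same witnesses as \cite{source}, in the notation of Section~\ref{secMaps}.

\begin{proposition}\label{propConj}
Suppose that $\Imf$ satisfies \eqref{eqTwo} and that $C_n\sqcap D_n$ is non-empty for $n=1,\dots,4$. Then $\Imf$ satisfies
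\[
\ana{(C_1\sqcap D_1)}{(C_2\sqcap D_2)}{(C_3\sqcap D_3)}{(C_4\sqcap D_4)}.
\]
\end{proposition}

\noindent An \emph{intra-domain role} $r$ must satisfy $(\exists r.C)^{\Imc}={\uparrow}\kappa_r(\varphi(C))$ for all concepts $C$, where $\kappa_r$ is a map on feature sets such that:
\begin{enumerate}
\item[(R1)] $\kappa_r(F)=\bigcup_{i\in K}\kappa_r(F\cap\Fmc_i)$ for consistent $F$;
\item[(R2)] for consistent $F\subseteq\Fmc_i$, the set $\kappa_r(F)$ lies in $\Fmc_i$ and is non-empty if $F$ is;
\item[(R3)] $\kappa_r(\sigma_{(i,j)}(F))=\sigma_{(i,j)}(\kappa_r(F))$ for consistent $F\subseteq\Fmc_i$ and $i\sim j$.
\end{enumerate}

\begin{proposition}\label{propExist}
Let $r$ be an intra-domain role and let $\Imf$ satisfy $\ana{C_1}{C_2}{C_3}{C_4}$. Suppose that for each non-empty $C_n$ we have
\begin{equation}\label{eqProviso}
\varphi(\exists r.C_n)=\kappa_r(\varphi(C_n)),
\end{equation}
which is automatic if $\exists r.C_n$ is non-empty. Then $\Imf$ satisfies
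\[
\ana{(\exists r.C_1)}{(\exists r.C_2)}{(\exists r.C_3)}{(\exists r.C_4)}
\quad\text{and}\quad
\ana{C_1}{C_2}{(\exists r.C_3)}{(\exists r.C_4)}.
\]
\end{proposition}

\noindent In \cite{source}, identity \eqref{eqProviso} is treated as a consequence of the definitions, and the lifting result is stated without it. However, $\kappa_r$ may send a consistent set to an inconsistent one, and both conclusions can then fail (Appendix~\ref{appCounter}). This has no bearing on Propositions~\ref{propTrans}--\ref{propConj}.

\section{Conclusions}
Rule extrapolation holds in $\ELana$ because two translations coincide on the right-hand side of the third rule. The proof also shows how little of the semantics is involved. It does not use Conditions 2 and~4, the injectivity requirement (c), or the finiteness of $\Fmc$, and from Condition~3 it needs only that $\sigma_{(i,i)}$ is the identity. A natural next step is to see whether the description of analogy assertions in Proposition~\ref{propChar} helps to determine the complexity of subsumption.

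\appendix
\section{Proofs}\label{appProofs}

\subsection*{Proof of Proposition~\ref{propTrans}}
This is the argument of \cite{source}. For a witness $u$, (F1) gives
\[
\varphi(D_2)=u(\varphi(C_2))\subseteq u(\varphi(C_1))=\varphi(D_1),
\]
and hence $D_1\sqsubseteq D_2$. \qed

\subsection*{Proof of Proposition~\ref{propExtra}}
Let $u$ and $v$ witness the first and second assertion in \eqref{eqTwo}. We claim that $u(i)=v(i)$ for every $i\in\delta(D_3)$.

Since $\delta(D_1)\subseteq\delta(C_1)$, both maps fix every domain outside $\delta(C_1)$. So let $i\in\delta(C_1)$. By (F2), $i$ is the only member of its class in $\delta(C_1)$. By \eqref{eqThird}, some translation maps $\delta(D_1)$ onto $\delta(D_3)$, so the subset $\delta(D_1)$ of $\delta(C_1)$ meets that class. Thus $i\in\delta(D_1)$, and
\begin{equation}\label{eqAgree}
v(i)\in\delta(D_2)\subseteq\delta(C_2)=u(\delta(C_1)).
\end{equation}
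The only member of $u(\delta(C_1))$ in the class of $i$ is $u(i)$, which proves the claim. Consequently
\begin{equation}\label{eqChain}
\varphi(D_4)=v(\varphi(D_3))=u(\varphi(D_3))\subseteq u(\varphi(C_3))=\varphi(C_4),
\end{equation}
and $C_4\sqsubseteq D_4$ follows by (F1). \qed

\subsection*{Proof of Proposition~\ref{propExact}}
Take $u$ and $v$ as above. The argument at \eqref{eqAgree} applies to every $i\in\delta(D_1)$, so $u=v$ on $\delta(D_1)$. Outside $\delta(D_1)$, the map $v$ is the identity. By (a), (b) and (F2), $u$ moves exactly the domains in $\delta(C_1)\setminus\delta(C_2)$. Hence $u$ and $v$ differ exactly on $\delta(C_1)\setminus(\delta(C_2)\cup\delta(D_1))$, and the stated condition says that $u=v$ on $\delta(D_3)$.

This agreement implies $C_4\sqsubseteq D_4$ by \eqref{eqChain}. Conversely, if $C_4\sqsubseteq D_4$, the agreement follows from the argument at \eqref{eqAgree} with indices $3,4$ in place of $1,2$, because $C_3$ is non-empty. \qed

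\subsection*{Proof of Proposition~\ref{propChar}}
The bijective translations form a group, which acts on $\Fmc$ by Condition~3. If $u\in\mu(C,D)$, then by (c) its restriction to $\delta(C)$ extends, class by class, to a bijective translation. Conversely, a bijective translation sending $\varphi(C)$ to $\varphi(D)$ becomes a member of $\mu(C,D)$ when we reset it to the identity outside $\delta(C)$. So $C\approx D$ iff $\varphi(C)$ and $\varphi(D)$ lie in the same orbit. As the set $\Fmc$ is alone in its orbit, the first statement follows.

For $C\approx D$ we single out an element $\tau(C,D)\in\mu(C,D)$. If $C$ and $D$ are empty, we take the identity. If they are non-empty, there is only one choice: by (a), (b) and (F2), each member of $\delta(C)$ must go to the unique analogous member of $\delta(D)$, and all other domains are fixed. In both cases $\tau(C,D)$ moves exactly the members of $\delta(C)\setminus\delta(D)$. It maps them onto $\delta(D)\setminus\delta(C)$, each to the unique analogous member of that set. Thus $\tau(C,D)$ and this pair of differences determine each other.

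It remains to show, given $C_1\approx C_2$ and $C_3\approx C_4$, that a witness exists iff $\tau(C_1,C_2)=\tau(C_3,C_4)$. If these two maps are equal, they provide a witness. Conversely, let $u$ be a witness. If $C_1$ and $C_3$ are non-empty, both maps equal $u$. If $C_1$ and $C_3$ are empty, both are the identity. If, say, only $C_1$ is empty, then $u=\tau(C_3,C_4)$. This map is a permutation of $K=\delta(C_1)$ by (c), and it moves at most one domain per class by (b) and (F2) for $C_3$. It is therefore the identity, which is $\tau(C_1,C_2)$. \qed

\subsection*{Proof of Corollary~\ref{corBasic}}
We apply Proposition~\ref{propChar}. The required instances of $\approx$ follow from its symmetry and transitivity. For the proportions we use their standard description by difference vectors (see e.g.\ \cite{bounhas}). If $[C]\in\mathbb{Z}^K$ is the indicator vector of $\delta(C)$, the proportion in Proposition~\ref{propChar} reads
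\[
[C_2]-[C_1]=[C_4]-[C_3].
\]
The four conclusions are obtained by respectively negating, chaining, adding and subtracting the equations of their premises. \qed

\subsection*{Proof of Proposition~\ref{propConj}}
First observe that
\begin{equation}\label{eqUp}
C^{\Imc}={\uparrow}F\neq\emptyset\quad\text{implies}\quad\varphi(C)=F.
\end{equation}
Indeed, $F$ is then consistent by Condition~1, so by Condition~2 some instance of $C$ has exactly the features $F$. In particular, $\varphi(C_n\sqcap D_n)=\varphi(C_n)\cup\varphi(D_n)$.

Let $u$ and $v$ witness the assertions in \eqref{eqTwo}. Put $w(i)=u(i)$ if $u(i)\neq i$, and $w(i)=v(i)$ otherwise. For $i\in\delta(C_1)\cap\delta(D_1)$, the domains $u(i)$ and $v(i)$ are analogous members of $\delta(C_2\sqcap D_2)$, so they are equal by (F2). Together with (b), this shows that $w$ equals $u$ on $\delta(C_1)$, equals $v$ on $\delta(D_1)$, and is the identity elsewhere. So $w$ satisfies (a) and (b) for the pair $(C_1\sqcap D_1,C_2\sqcap D_2)$, and (c) holds by (F2). The same argument applies to $w$ with indices $3,4$. \qed

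\subsection*{Proof of Proposition~\ref{propExist}}
That \eqref{eqProviso} holds for non-empty $\exists r.C_n$ is an instance of \eqref{eqUp}. Let $u$ be a witness, and let $(C,D)$ be $(C_1,C_2)$ or $(C_3,C_4)$. It suffices to show $u\in\mu(\exists r.C,\exists r.D)$.

If $C$ is empty, then so are $D$, $\exists r.C$ and $\exists r.D$, and the claim is clear. If $k=1$, then $u$ is the identity, $C$ and $D$ have the same extension, and the claim is again clear. Otherwise $C$ and $D$ are non-empty, and $\kappa_r(\emptyset)\subseteq\Fmc_1\cap\Fmc_2=\emptyset$. Hence \eqref{eqProviso}, (R1) and (R2) give $\delta(\exists r.C)=\delta(C)$, which yields (b) and (c). The sets $u(\varphi(C)\cap\Fmc_i)$ for $i\in\delta(C)$ lie in distinct domains and have union $\varphi(D)$. By (R1) and (R3),
\[
\kappa_r(\varphi(D))=\bigcup_{i\in\delta(C)}\kappa_r\bigl(u(\varphi(C)\cap\Fmc_i)\bigr)=u\bigl(\kappa_r(\varphi(C))\bigr),
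\]
which by \eqref{eqProviso} is (a). \qed

\section{Counterexample}\label{appCounter}
\subsection*{Counterexample for Section~\ref{secLift}}
We show that Proposition~\ref{propExist} fails without \eqref{eqProviso}.

\begin{example}
Take $\Fmc_1=\{a,a'\}$, $\Fmc_2=\{b,b'\}$ and $\Fmc_3=\{c\}$, with classes $\{1,2\}$ and $\{3\}$, and with $\sigma_{(1,2)}(a)=b$ and $\sigma_{(1,2)}(a')=b'$. Let $\Xmc$ consist of $\Fmc$, the pairs required by Condition~5, and $\{a',c\}$. The individuals are the consistent sets, and $\pi$ is the identity. All conditions of Definition~\ref{defInt} hold.

Let $\kappa$ exchange $a$ with $a'$, exchange $b$ with $b'$, and fix $c$. Acting on sets, it satisfies (R1)--(R3). Interpret every role as $\{(d,e)\mid\kappa(e)\subseteq d\}$. For natural names $A$ and $B$, put $A^{\Imc}={\uparrow}\{a,c\}$ and $B^{\Imc}={\uparrow}\{b,c\}$, and interpret all other concept names as $\Delta^{\Imc}$. By induction, every concept satisfies $C^{\Imc}={\uparrow}\varphi(C)$ and $(\exists r.C)^{\Imc}={\uparrow}\kappa(\varphi(C))$. So every role meets the requirement on intra-domain roles.

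The translation that sends $1$ to $2$ and fixes $2$ and $3$ witnesses $\ana{A}{B}{A}{B}$. However, $(\exists r.A)^{\Imc}={\uparrow}\{a',c\}$ is empty, whereas $(\exists r.B)^{\Imc}={\uparrow}\{b',c\}$ is not. Thus $\mu(\exists r.A,\exists r.B)=\emptyset$ by Proposition~\ref{propChar}, and neither lifted assertion holds.
\end{example}

\begin{thebibliography}{9}

\bibitem{barbot}
N.~Barbot, L.~Miclet and H.~Prade.
Analogy between concepts.
\emph{Artificial Intelligence}, 275, 2019.

\bibitem{bounhas}
M.~Bounhas, H.~Prade and G.~Richard.
Some recent advances in reasoning based on analogical proportions.
arXiv:2212.11717, 2022.

\bibitem{overview}
Z.~Bouraoui, V.~Guti\'errez-Basulto and S.~Schockaert.
Integrating ontologies and vector space embeddings using conceptual spaces.
In \emph{AIB 2022}, OASIcs 99, pages 3:1--3:30, 2022.

\bibitem{couceiro}
M.~Couceiro, N.~Hug, H.~Prade and G.~Richard.
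Analogy-preserving functions: A way to extend Boolean samples.
In \emph{Proc.\ IJCAI}, pages 1575--1581, 2017.

\bibitem{gentner}
D.~Gentner.
Structure-mapping: A theoretical framework for analogy.
\emph{Cognitive Science}, 7(2):155--170, 1983.

\bibitem{interp}
Y.~Ib\'a\~nez-Garc\'ia, V.~Guti\'errez-Basulto and S.~Schockaert.
Plausible reasoning about $\mathcal{EL}$-ontologies using concept interpolation.
In \emph{Proc.\ KR}, 2020. arXiv:2006.14437.

\bibitem{miclet}
L.~Miclet and H.~Prade.
Handling analogical proportions in classical logic and fuzzy logics settings.
In \emph{Proc.\ ECSQARU}, 2009.

\bibitem{prade}
H.~Prade and G.~Richard.
From analogical proportion to logical proportions.
\emph{Logica Universalis}, 7, 2013.

\bibitem{source}
S.~Schockaert, Y.~Ib\'a\~nez-Garc\'ia and V.~Guti\'errez-Basulto.
A description logic for analogical reasoning.
In \emph{Proc.\ IJCAI}, pages 2040--2046, 2021. Version with proofs: arXiv:2105.04620.

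\end{thebibliography}

\end{document}
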